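\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\renewcommand{\d}{\,\textnormal{d}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Dendritic Attenuation: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Does the thinnest cylinder attenuate a signal less than any other
dendrite? A theorem of A.~Henrot and Y.~Privat asserts that it does,
both in time and in space, among fibers of given length with radius
bounded below and area bounded above. The assertion in time is true
when the soma membrane is strictly less conductive than that of the
fiber. The assertion in space is false: as soon as the class contains
more than one shape, no cylinder is optimal. It becomes true if the
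total axial resistance is prescribed instead of the length. We prove
this corrected statement by one Wronskian identity, which replaces the
optimal control analysis of the original paper.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
How does the shape of a dendrite affect the loss of an electrical
signal? In \cite{HP}, A.~Henrot and Y.~Privat measure this loss in two
ways, in time and in space. Their main theorem states that the cylinder
of smallest admissible radius is the unique optimum for both. Their
argument in time is brief. Their argument in space uses a Laplace
transform, weak-$*$ compactness, two adjoint states, a bang-bang
principle and the optimization of a switching point.

Our aim is to simplify this proof. However, \textbf{the theorem cannot
be proved at full strength, because its second half is false as
stated}. We give a counterexample, identify the statement that the
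argument of \cite{HP} does lead to, and prove that statement in a few
lines. We know of no earlier correction or shorter proof. All our
references to \cite{HP} concern the arXiv version.

The benefit of tapering is known for related criteria. H.~Cuntz,
A.~Borst and I.~Segev \cite{CBS} observed numerically that current
transfer is optimized by a quadratic taper, and A.~Bird and H.~Cuntz
\cite{BC} studied this question analytically. For a similar equation
in the design of cooling fins, see G.~Marck, G.~Nadin and Y.~Privat
\cite{MNP}.

\subsection{The mathematical model}
We keep the setting of \cite{HP}, which comes from the cable theory of
W.~Rall \cite{rall}; see also \cite{cox}. A \emph{profile} is a
positive Lipschitz function $a$ on an interval $[0,\ell]$, giving the
radius of the fiber. With $m_a:=a\sqrt{1+a'^2}$, the potential obeys
\begin{equation}\label{cable}
\left\{\begin{array}{ll}
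\frac{1}{2R_a}(a^2v_x)_x=m_a\,(C_mv_t+G_mv) & 0<x<\ell,\ t>0\\[1mm]
\frac{\pi}{R_a}a^2v_x=A_s(C_mv_t+G_sv)-i_0 & x=0\\[1mm]
v_x=0 & x=\ell,
\end{array}\right.
\end{equation}
and the fiber starts at rest. The axial resistivity $R_a$, the
capacitance $C_m$, the conductance $G_m$ and the soma area $A_s$ are
positive constants, and the soma conductance satisfies
$0\le G_s\le G_m$. The stimulus $i_0$ is a finite measure on
$[0,+\infty)$ of total mass $q\neq0$, for instance the Dirac mass used
in \cite{HP}. We put
$$
k:=2R_aG_m,\qquad \gamma:=2R_a(G_m-G_s)\in[0,k],\qquad
A:=\frac{A_s}{2\pi}.
$$
Separation of variables leads to the eigenvalue problem
\begin{equation}\label{eig}
-(a^2\phi')'=\mu\,m_a\phi,\qquad
(a^2\phi')(0)+A(\mu+\gamma)\phi(0)=0,\qquad \phi'(\ell)=0.
\end{equation}
In terms of its eigenvalues $\mu_1\le\mu_2\le\cdots$ and its
eigenfunctions $\phi_n$, normalized as in Section~\ref{time}, the
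solution of \eqref{cable} is
\begin{equation}\label{series}
v(x,t)=\frac1{2\pi C_m}\sum_{n\ge1}\phi_n(0)\phi_n(x)\,
i_0*e^{-\lambda_nt},\qquad \lambda_n:=\frac{\mu_n+k}{2R_aC_m}>0.
\end{equation}

\subsection{The optimization problems}
Given $\ell>0$, $a_0>0$ and $S>a_0\ell$, the competitors in \cite{HP}
form the class
$$
\mathcal A_{a_0,S}:=\Big\{a\in W^{1,\infty}(0,\ell):\ a\ge a_0,\
\int_0^\ell m_a\d x\le S\Big\}.
$$

\subsubsection{Attenuation in space}
The quantity to be minimized is
$$
T(a):=\frac{\int_0^{+\infty}v(0,t)\d t}
{\int_0^{+\infty}v(\ell,t)\d t}.
$$
We shall relate it to
$$
\ell_1(a):=\int_0^\ell\frac{\d x}{a^2(x)},
$$
which is the total axial resistance of the fiber, up to the factor
$R_a/\pi$.

\subsubsection{Attenuation in time}
The slowest mode in \eqref{series} decays at the rate $\lambda_1$, so
the quantity to be minimized is $\mu_1(a)$.

\subsubsection{The main result}
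Theorem 1.1 of \cite{HP} asserts that $a\equiv a_0$ is the unique
minimizer of both $\mu_1$ and $T$ in $\mathcal A_{a_0,S}$. But every
constant $c\in[a_0,S/\ell]$ is admissible, and we shall see in
Section~\ref{reduction} that
\begin{equation}\label{cyl}
T(c)=\cosh\big(\ell\sqrt{k/c}\,\big).
\end{equation}
This classical expression is strictly \emph{decreasing} in $c$. For
example, if $k=\ell=a_0=1$ and $S=4$, then
$T(4)=\cosh\frac12<\cosh 1=T(a_0)$. The correct statement is the
following.

\begin{theorem}\label{main}
\begin{enumerate}
\item If $\gamma>0$, then $\mu_1(a)>\mu_1(a_0)$ for every
$a\in\mathcal A_{a_0,S}$ other than $a_0$. If $\gamma=0$, then
$\mu_1(a)=0$ for every $a$.
\item Every profile $a\ge a_0$, of any length, satisfies
\begin{equation}\label{bound}
T(a)\ge\cosh\big(\omega_0\,\ell_1(a)\big),\qquad
\omega_0:=\sqrt{ka_0^3},
\end{equation}
with equality if and only if $a\equiv a_0$. Consequently, let $L>0$ and
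$S\ge a_0^3L$. Among the profiles of free length with $a\ge a_0$,
$\int m_a\le S$ and $\ell_1(a)=L$, the unique minimizer of $T$ is the
cylinder of radius $a_0$ and length $a_0^2L$.
\item If $\ell$ is fixed and $S>a_0\ell$, no constant function
minimizes $T$ in $\mathcal A_{a_0,S}$, even locally for the
$W^{1,\infty}$ norm.
\end{enumerate}
\end{theorem}

Part (1) is the first claim of \cite{HP}, except that uniqueness fails
in the case $\gamma=0$, which is allowed there. Its proof is their
comparison of Rayleigh quotients, condensed into one identity. The real
simplification is the proof of part (2), which also recovers the
optimization results of \cite[Section 3.4]{HP} in full
(Remark~\ref{relaxed}). Part (3) shows that their second claim cannot
be repaired by choosing another radius.

\subsection{Notation}
For $f,g$ in the Sobolev space $H^1=H^1(0,\ell)$, we write
\begin{align*}
\langle f,g\rangle_a&:=Af(0)g(0)+\int_0^\ell m_afg\d x,
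&\|f\|_a^2&:=\langle f,f\rangle_a,\\
Q_a(f,g)&:=\int_0^\ell a^2f'g'\d x-A\gamma f(0)g(0),
&Q_a(f)&:=Q_a(f,f),
\end{align*}
and $B_a:=Q_a+k\langle\cdot,\cdot\rangle_a$. The completion of $H^1$
for $\|\cdot\|_a$ is denoted by $\mathcal E_a$. The map
$f\mapsto(f,f(0))$ identifies it with $L^2(0,\ell)\times\R$.

\section{Minimization of the first eigenvalue}\label{time}
The weak form of \eqref{eig} is
$Q_a(\phi,z)=\mu\langle\phi,z\rangle_a$ for all $z\in H^1$; this
framework is classical, see \cite{walter}, \cite{cox}. Since
$\gamma\le k$, the form $B_a$ is an inner product on $H^1$ equivalent
to the usual one. Moreover, $H^1$ embeds compactly and densely in
$\mathcal E_a$. By the spectral theorem for compact self-adjoint
operators, there is an orthonormal basis $(\phi_n)$ of $\mathcal E_a$
made of eigenfunctions, it is also an orthogonal basis of $(H^1,B_a)$,
and
\begin{equation}\label{rayleigh}
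\mu_1(a)=\min_{f\in H^1\setminus\{0\}}\frac{Q_a(f)}{\|f\|_a^2}>-k.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} (1)]
If $\gamma=0$, then $Q_a\ge0$ and $Q_a(1)=0$, so $\mu_1(a)=0$.

Let $\gamma>0$. The test function $f=1$ shows that
$\nu:=\mu_1(a_0)$ is negative. If $\phi$ is a normalized first
eigenfunction for $a$, then
\begin{align*}
\mu_1(a)-\nu&=Q_a(\phi)-\nu\|\phi\|_a^2\\
&=\Big(Q_{a_0}(\phi)-\nu\|\phi\|_{a_0}^2\Big)
+\int_0^\ell(a^2-a_0^2)\phi'^2\d x
+|\nu|\int_0^\ell(m_a-a_0)\phi^2\d x.
\end{align*}
The three terms are nonnegative, the first one by \eqref{rayleigh}. If
$a\not\equiv a_0$, then $m_a\ge a>a_0$ on some open interval. By
uniqueness for the Cauchy problem, $\phi$ cannot vanish identically
there, so the last term is positive.
\end{proof}

\section{Minimization of $T(a)$}
\subsection{Introduction}
We proceed in three steps.
\begin{description}
\item[1st step] Integration in time expresses $T(a)$ through a Cauchy
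problem starting at the sealed end.
\item[2nd step] A Wronskian identity compares this problem with that
of a cylinder, and gives part (2).
\item[3rd step] The same identity, expanded to first order, gives
part (3).
\end{description}

\subsection{Integration in time}\label{reduction}
Let $p$ and $m$ be positive functions with
$p,1/p,m\in L^\infty(0,\ell)$, and let $y(x):=\int_0^x\d s/p(s)$.
The Cauchy problem
\begin{equation}\label{cauchy}
(pu')'=kmu,\qquad u(\ell)=1,\qquad (pu')(\ell)=0
\end{equation}
is equivalent to the Volterra equation
$$
u(x)=1+k\int_x^\ell\big(y(s)-y(x)\big)m(s)u(s)\d s.
$$
The kernel is bounded and nonnegative. Hence there is a unique
solution, given by successive approximations, and it satisfies
$u\ge1$. Both $u$ and $pu'$ are Lipschitz. We write $u_a$ and $y_a$ for
$u$ and $y$ when $p=a^2$ and $m=m_a$.

Now let $V(x):=\int_0^{+\infty}v(x,t)\d t$. Integrating \eqref{cable}
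in time (Appendix~\ref{app} justifies this) gives
\begin{equation}\label{steady}
(a^2V')'=km_aV,\qquad (a^2V')(\ell)=0,\qquad V\not\equiv0.
\end{equation}
Therefore $V=V(\ell)u_a$ with $V(\ell)\ne0$, and
\begin{equation}\label{Tu}
T(a)=u_a(0).
\end{equation}
For $a\equiv c$ we have $u_c(x)=\cosh\big((\ell-x)\sqrt{k/c}\,\big)$,
which proves \eqref{cyl}.

\subsection{A Wronskian identity}
The next computation is the classical one behind Sturm's comparison
theorem. It is written with the variable $y$, which is also used in
\cite{HP}.

\begin{lemma}\label{wronskian}
For every $\omega>0$, the solution of \eqref{cauchy} satisfies
$$
u(0)=\cosh\big(\omega y(\ell)\big)+\frac1\omega\int_0^\ell
\Big(km-\frac{\omega^2}{p}\Big)\,u\,\sinh(\omega y)\d x.
$$
\end{lemma}
\begin{proof}
The Lipschitz function
$F:=u\cosh(\omega y)-\omega^{-1}pu'\sinh(\omega y)$ satisfies
$F(0)=u(0)$ and $F(\ell)=\cosh(\omega y(\ell))$. Since $y'=1/p$, the
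terms $u'\cosh(\omega y)$ cancel in its derivative, leaving
$F'=-\omega^{-1}(km-\omega^2/p)\,u\sinh(\omega y)$.
\end{proof}

Taking $p=a^2$, $m=m_a$ and $\omega=\sqrt{kc^3}$ for any $c>0$, we get
from \eqref{Tu}
\begin{equation}\label{key}
T(a)=\cosh\big(\omega\,\ell_1(a)\big)+\frac k\omega\int_0^\ell
\Big(m_a-\frac{c^3}{a^2}\Big)\,u_a\sinh(\omega y_a)\d x.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} (2)]
Choose $c=a_0$ in \eqref{key}. The factor $u_a\sinh(\omega_0y_a)$ is
positive on $(0,\ell]$, and $m_a-a_0^3/a^2\ge a-a_0\ge0$. So the
integral is nonnegative, and it vanishes exactly when $a\equiv a_0$.
This is \eqref{bound} with its equality case. Finally, a cylinder of
radius $a_0$ has $\ell_1=L$ exactly when its length is $a_0^2L$, and it
is then admissible because $\int m_{a_0}=a_0^3L\le S$.
\end{proof}

\begin{remark}\label{relaxed}
Section 3.4 of \cite{HP} is devoted to the minimization of
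$T_1(\rho):=w(0)/w(L)$, where $w\not\equiv0$ solves $w''=k\rho w$ on a
fixed interval $(0,L)$ with $w'(L)=0$. There $\rho\in L^\infty(0,L)$
satisfies $\rho\ge a_0^3$, and $\rho$ and $\int\rho$ are subject to
upper bounds. Normalize $w(L)=1$. Lemma~\ref{wronskian}, with $p=1$ and
$m=\rho$, reads
$$
T_1(\rho)=\cosh(\omega_0L)+\frac k{\omega_0}\int_0^L
(\rho-a_0^3)\,w\,\sinh(\omega_0y)\d y,\qquad w\ge1.
$$
Thus $\rho=a_0^3$ is the unique minimizer, with or without the upper
bounds. This contains Theorem 3.1 and Lemma 3.1 of \cite{HP}.
\end{remark}

\subsection{The problem with fixed length}
\begin{proof}[Proof of Theorem \ref{main} (3)]
By \eqref{cyl}, a constant $c<S/\ell$ is improved by any slightly
larger constant. There remains $c=S/\ell>a_0$. Put
$\beta:=\sqrt{k/c}$, so that $\omega=\beta c^2$ and
$k/\omega=\beta/c$ in \eqref{key}. Let $a=c+\varepsilon h$ with $h$
Lipschitz. As $\varepsilon\to0$,
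$$
m_a=c+\varepsilon h+O(\varepsilon^2),\qquad
m_a-\frac{c^3}{a^2}=3\varepsilon h+O(\varepsilon^2)
$$
in $L^\infty$, and
$\omega\ell_1(a)=\beta\ell-\frac{2\beta\varepsilon}{c}\int_0^\ell h\d x
+O(\varepsilon^2)$. Moreover $\omega y_a\to\beta x$ and
$u_a\to\cosh(\beta(\ell-x))$ uniformly, the latter by Gronwall's lemma
applied to the Volterra equation. Hence \eqref{key} yields
$$
T(c+\varepsilon h)=T(c)+\frac{\beta\varepsilon}{c}\int_0^\ell Kh\d x
+o(\varepsilon),
$$
where
$$
K(x):=3\cosh\big(\beta(\ell-x)\big)\sinh(\beta x)-2\sinh(\beta\ell).
$$
Since $K(\ell)=\sinh(\beta\ell)>0$, there is $x_0\in(0,\ell)$ with
$K>0$ on $[x_0,\ell]$. Take $h(x):=-\max(x-x_0,0)$. For small
$\varepsilon>0$ we have $a>a_0$ and
$\int m_a=S+\varepsilon\int h+O(\varepsilon^2)<S$, so
$a\in\mathcal A_{a_0,S}$. As $\int Kh<0$, we also have $T(a)<T(c)$.
\end{proof}

\subsection{Conclusion}
We can now locate the error in \cite{HP}. The change of variable
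$y=y_a(x)$ turns $T(a)$ into $T_1(\rho)$, with $\rho=a^2m_a$, on the
interval $(0,\ell_1(a))$. This interval depends on $a$, but it is
treated there as fixed. The equality $T_1(a_0^3)=T(a_0)$ used in
\cite[Section 3.5]{HP} requires $\ell_1(a)=\ell/a_0^2$, whereas
$\ell_1(a)<\ell/a_0^2$ for every admissible $a\not\equiv a_0$. What
remains of that argument is exactly \eqref{bound}.

The thinnest cylinder is therefore optimal in space for a given axial
resistance. For a given length, every cylinder can be improved, either
by widening it or by narrowing its tip. We do not settle here whether
$T$ attains its infimum in $\mathcal A_{a_0,S}$.

\appendix
\section{Justification of \eqref{steady}}\label{app}
Put $\tau:=2R_aC_m$, so that
$B_a(\phi_n,z)=\tau\lambda_n\langle\phi_n,z\rangle_a$ for $z\in H^1$.
By \eqref{series}, $v=(2\pi C_m)^{-1}\,i_0*g$ with
$g(t):=\sum_n\phi_n(0)e^{-\lambda_nt}\phi_n$. Since
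$|f(0)|\le A^{-1/2}\|f\|_a$, Bessel's inequality gives
$\sum_n\phi_n(0)^2\le1/A$. Using $\lambda e^{-\lambda t}\le1/t$, we get
$$
B_a\big(g(t),g(t)\big)
=\tau\sum_n\phi_n(0)^2\lambda_ne^{-2\lambda_nt}
\le\frac{\tau}{At}\,e^{-\lambda_1t}.
$$
The square root of this bound is integrable on $(0,+\infty)$. So $g$,
and hence $v$, belongs to $L^1(0,+\infty;H^1)$. In particular
$V\in H^1$ is well defined, and
$\langle V,\phi_n\rangle_a=q\,\phi_n(0)/(2\pi C_m\lambda_n)$. It
follows that $B_a(V,z)=\frac{qR_a}{\pi}z(0)$ for $z=\phi_n$, and by
density for all $z\in H^1$. Explicitly,
$$
\int_0^\ell\big(a^2V'z'+km_aVz\big)\d x+A(k-\gamma)V(0)z(0)
=\frac{qR_a}{\pi}\,z(0).
$$
Test functions with $z(0)=0$ give the equation and the boundary
condition in \eqref{steady}. Finally, $V\not\equiv0$ because $q\ne0$.

\end{document}
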